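# Uncapacitated Lot-Sizing with Stock Upper Bounds, Stock Overloads and Backlogging: The Facility Location Gap Is 3/2 When the Set-up Cost Is Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lot-sizing with stock upper bounds can be rewritten in terms of orders with non-inclusive time windows, and Wolsey's tight formulation produces these orders in sequence. We ask how much is lost if the orders are merely assigned to periods, as in the facility location formulation. For nonnegative costs, a constant set-up cost and no stock fixed costs, we show that the worst-case integrality gap is exactly 3/2. This holds for time-varying unit costs, with or without overloads and backlogging. With time-varying set-up costs the gap lies between 3/2 and 2, and with stock fixed costs as well it is below 2.55.

**Keywords:** lot-sizing, stock upper bounds, production time windows, facility location formulation, integrality gap

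**Mathematics Subject Classification:** 90C11, 90C27, 90B05, 90B80.

## 1 Introduction

Wolsey [15] gave a tight shortest path formulation for uncapacitated lot-sizing with stock upper bounds, stock fixed costs, stock overloads and backlogging. It is built in two steps. Demand is cut into orders with non-inclusive production time windows, and a path then produces the orders in sequence. Stopping after the first step leaves a facility location formulation, which records only the period in which each order is produced. For the classical problem without stock bounds, such a formulation is already tight. Here we ask what the second step is worth: how far can the facility location bound fall below the optimal value?

We take all costs to be nonnegative. If the set-up cost is constant and there are no stock fixed costs, the optimal value is at most 3/2 times the bound, and 3/2 is best possible. Stock bounds alone create this gap, and overloads and backlogging do not enlarge it. For the remaining cases we prove upper bounds that we do not know to be sharp. The worst-case ratios are as follows.

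| | no stock fixed costs | with stock fixed costs |
|---|---|---|
| constant set-up cost | exactly 3/2 | between 3/2 and 2.06 |
| time-varying set-up costs | between 3/2 and 2 | between 3/2 and 2.55 |

The facility location formulation of lot-sizing and its tightness are due to Krarup and Bilde [9]; for backlogging see Pochet and Wolsey [11]. Stock bounds go back to Love [10], and Atamtürk and Küçükyavuz [1] study them together with stock fixed costs. The link with time windows is from [14], and formulations with time windows are compared computationally in [2, 3]. We know of no worst-case analysis of the facility location bound for these problems.

The closest earlier results concern covering. Chakrabarty, Grant and Könemann [4] show that the integrality gap of priority line cover lies between 3/2 and 2. Their lower bound comes from a tree augmentation instance of Cheriyan et al. [5], and our example adapts it to lot-sizing. A factor 2 also follows from the colouring theorems of Smorodinsky and Yuditsky [12] for half-planes and of Keszegh and Pálvölgyi [7] for ABA-free hypergraphs. Our main contribution is the matching upper bound of 3/2. It also determines the gap in [4] for unit costs and non-inclusive segments.

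Section 2 states the formulation and three basic properties. Section 3 proves the main result. Section 4 treats time-varying set-up costs, stock fixed costs and several overload levels, and Section 5 gives consequences for covering and cost sharing.

## 2 The Problem and Background

### 2.1 The Facility Location Formulation

There are $n$ periods, with demands $d_t\ge0$ and stock bounds $\bar S_t\ge 0$. The unit costs in period $t$ are $p_t$ for production, $h_t$ for stock and $c_t$ for backlog, with an additional $g_t$ for stock in excess of $\bar S_t$. A set-up costs $f_t$, and holding positive stock costs $q_t$. All costs are nonnegative.

Write $d_{1t}=d_1+\dots+d_t$. We assume that $d_{1t}+\bar S_t$ is nondecreasing in $t$, as the reduction to time windows requires. This holds when $\bar S_t$ is constant. When overloads are forbidden, it can always be arranged by tightening the bounds.

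For $0<\lambda\le d_{1n}$, let $b(\lambda)$ be the first $t$ with $d_{1t}+\bar S_t\ge\lambda$, and let $e(\lambda)$ be the first $t$ with $d_{1t}\ge\lambda$. The maximal intervals on which both functions are constant are the *orders* $k=1,\dots,K$. Order $k$ has a size $D^k>0$ and a window $W_k=[b^k,e^k]$. Writing $[b,e]\le[b',e']$ when $b\le b'$ and $e\le e'$, we have
$$W_1\le W_2\le\dots\le W_K .$$
Windows ordered in this way are called *non-inclusive*. Conversely, orders with distinct non-inclusive windows always arise from some demands and stock bounds [14, 15].

The unit cost of producing in period $t$ an order with window $W=[b,e]$ is
$$a_W(t)=p_t+\sum_{\tau=t}^{e-1}h_\tau+\sum_{\tau=t}^{b-1}g_\tau+\sum_{\tau=e}^{t-1}c_\tau ,$$
where empty sums are zero. We write $a_k$ for $a_{W_k}$.

A *plan* assigns each order to one period. It pays these unit costs, $f_t$ for each period used, and $q_t$ whenever an order with $e^k>t$ is produced by period $t$. Let $Z$ be the least cost of a plan. By [15], $Z$ is the optimal value of the lot-sizing problem and of the shortest path linear program. From now on we work with an arbitrary list of orders with non-inclusive windows.

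Let $\xi_{kt}$ be the fraction of order $k$ produced in period $t$. In the notation of [15] this is $z_{kt}+u_{kt}$. The facility location relaxation is

$$
\begin{aligned}
Z_{LP}=\min\ &\sum_t (f_ty_t+q_t\sigma_t)+\sum_{k,t}D^ka_k(t)\,\xi_{kt}\\
&\textstyle\sum_t\xi_{kt}=1 &&\forall\,k &&(1)\\
&0\le \xi_{kt}\le y_t &&\forall\,k,t &&(2)\\
&\textstyle\sum_{\tau\le t}\xi_{k\tau}\le\sigma_t &&\forall\,k,\ t<e^k &&(3)\\
&y,\sigma\in[0,1]^n . && &&(4)
\end{aligned}
$$

The *gap* of a class of instances is the least $\rho$ such that $Z\le\rho Z_{LP}$ throughout the class.

If overloads or backlogging are forbidden, the corresponding variables $\xi_{kt}$ are fixed at zero. Upper bounds proved for finite costs carry over to this case. Indeed, replacing the prohibition by a unit cost $\Lambda$ does not increase $Z_{LP}$, and any plan that violates it costs at least $\Lambda\min_kD^k$, which can be made arbitrarily large.

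### 2.2 Basic Results

In this subsection and in Section 3 we take $q=0$. Fix an optimal vertex of (1)–(4). It is rational, so there is a positive multiple $m$ of 3 such that every $my_t$ is an integer.

Give period $t$ exactly $my_t$ *tokens*. Number the tokens $1,\dots,T$ in order of their periods, and let $t_i$ be the period of token $i$. Note that $T=m\sum_ty_t\ge m$.

For any window $W$, whether or not it belongs to an order, token $i$ is *better* than token $j$ if $a_W(t_i)<a_W(t_j)$, or if these costs are equal and $i<j$. Let $S(W)$ be the set of the $m$ best tokens, and put $S_k=S(W_k)$. Spreading $m\xi_{kt}$ evenly over the tokens of period $t$ gives weights in $[0,1]$ with total $m$. Hence
$$\sum_{i\in S_k}a_k(t_i)\le m\sum_t a_k(t)\,\xi_{kt}\qquad\forall\,k. \tag{5}$$

For periods $t<t'$ and $W=[b,e]$ we have
$$a_W(t)-a_W(t')=p_t-p_{t'}+\sum_{\tau=t}^{t'-1}\bigl(g_\tau\mathbf 1_{\tau<b}+h_\tau\mathbf 1_{\tau<e}-c_\tau\mathbf 1_{\tau\ge e}\bigr). \tag{6}$$
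This difference is nondecreasing in $b$ and in $e$. It is unchanged when $b$ or $e$ moves within $[1,t]$ or within $[t',n]$.

**Lemma 1** *Let $W\le W'$.*

*i) Let $i<j$. If $j$ is better than $i$ for $W$, then it is also better for $W'$. Equivalently, if $i$ is better than $j$ for $W'$, then it is also better for $W$.*

*ii) There are no tokens $i<j$ with $i\in S(W')\setminus S(W)$ and $j\in S(W)\setminus S(W')$.*

*iii) For every token $v$, the set $S(W')$ has at most as many tokens smaller than $v$ as $S(W)$ has.*

**Proof.** Part i) follows from the monotonicity of (6). Tokens as in ii) would make $j$ better than $i$ for $W$ and worse for $W'$, contradicting i). If iii) failed, then $S(W')\setminus S(W)$ would contain a token smaller than $v$. As both sets have $m$ elements, $S(W)\setminus S(W')$ would contain a token at least $v$, contradicting ii). □

Part ii) says that the sets $S_k$ are ABA-free in the sense of [7]. The next lemma gives the additional property that takes us below the factor 2.

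**Lemma 2** *Let $W^-\le W\le W^+$. Suppose that token $i$ lies in $S(W^-)$ and in $S(W^+)$, but not in $S(W)$. Then $i\notin S(V)$ for every window $V\supseteq W$.*

**Proof.** We claim that if an end of a window moves away from $t_i$, then every token that was better than $i$ remains better. Suppose first that the end increases within $[t_i,n]$. By (6), comparisons between $i$ and smaller tokens do not change, and by Lemma 1 i) larger tokens that were better remain so. If the end decreases within $[1,t_i]$, the same argument applies with smaller and larger interchanged.

Now let $W=[b,e]$. If $t_i\ge e$, then $W^-$ is reached from $W$ by moving ends away from $t_i$, which would give $i\notin S(W^-)$. In the same way $t_i\le b$ would give $i\notin S(W^+)$. Thus $b<t_i<e$, and every $V\supseteq W$ is reached by moving ends away from $t_i$. □

A *batch* is a pair $(i,I)$, where $I$ is a nonempty set of consecutive orders and $i\in S_k$ for all $k\in I$. We say that the batch contains the orders in $I$ and has period $t_i$. The standard greedy decomposition of interval covers turns batches into plans.

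**Lemma 3** *Consider a list of batches, possibly with repetitions, in which every order is contained in at least $\mu$ entries. Then there are $\mu$ plans with the following properties.*

*i) Their combined set-up cost is at most the sum of $f_{t_i}$ over the entries $(i,I)$.*

*ii) For each order $k$, they produce $k$ in the periods of $\mu$ distinct entries containing $k$.*

**Proof.** Take $k=1,\dots,K$ in turn. Every plan that holds no entry containing $k$ receives an unused entry containing $k$. Each plan then produces $k$ in the period of its latest entry.

A plan receives a new entry only after its earlier entries have ended. So at step $k$ it holds at most one entry containing $k$, and enough unused entries are always available. No entry is given to two plans, which proves i) and ii). □

A *run* of token $i$ is a batch $(i,I)$ with $I$ maximal. Every order $k$ is contained in exactly $m$ runs, one for each token of $S_k$.

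If no token has two runs, then Lemma 3 with $\mu=m$, together with (5), gives $Z=Z_{LP}$. This happens when there are no stock bounds: all $b^k$ equal 1, and Lemma 2 with $V=W^+$ excludes a second run. With stock bounds, a token can be displaced by later tokens and return when earlier ones become too expensive. Its set-up is then needed more than once.

## 3 The Gap with a Constant Set-up Cost

We will discard some of the runs so that at most $T$ remain and every order still lies in at least $2m/3$ of them. By duality, this reduces to the following count.

**Lemma 4** *For any $N$ orders, at most $T+mN/3$ runs contain one or more of them.*

**Proof.** Let the orders be $k_1<\dots<k_N$, with $N\ge1$, and put $A_j=S_{k_j}$. Define auxiliary windows
$$V_j=[\,b^{k_j},\,e^{k_{j+1}}]\quad(1\le j<N),\qquad V_0=W_{k_1},\qquad V_N=W_{k_N},$$
and put $H_j=S(V_j)$. Then $V_{j-1}\le W_{k_j}\le V_j$ for $1\le j\le N$. Moreover $V_j\supseteq W_k$ whenever $k_j\le k\le k_{j+1}$.

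Call a triple $(i,j,l)$ with $j<l$ a *break* if

- $i\in A_j\cap A_l$,
- $i\notin A_{j'}$ for $j<j'<l$, and
- $k_j$ and $k_l$ lie in different runs of $i$.

A token with $s\ge1$ runs meeting the chosen orders has exactly $s-1$ breaks. It therefore suffices to show that the number $B$ of breaks is at most $mN/3$.

*i) For every break $(i,j,l)$, we have $i\notin H_j$ and $i\notin H_{l-1}$.*

There is an order $k$ with $k_j<k\le k_{j+1}$ and $i\notin S_k$. If $l=j+1$, this is because $k_j$ and $k_l$ lie in different runs. Otherwise take $k=k_{j+1}$. Since $W_{k_j}\le W_k\le W_{k_l}$ and $V_j\supseteq W_k$, Lemma 2 gives $i\notin H_j$. Symmetrically, there is an order $k$ with $k_{l-1}\le k<k_l$ and $i\notin S_k$, and this gives $i\notin H_{l-1}$.

*ii) Every break can be charged to at least $m$ pairs of tokens.*

For $1\le j\le N$ define
$$
\begin{aligned}
P_j^+&=\{(u,v):\ u<v,\ \ u\in H_j,\ \ v\in A_j\setminus H_j\},\\
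P_j^-&=\{(u,v):\ u<v,\ \ u\in A_j\setminus H_{j-1},\ \ v\in H_{j-1}\}.
\end{aligned}
$$
Charge the break $(i,j,l)$ to the pairs $(u,i)$ with $u\in H_j$ and $u<i$, and to the pairs $(i,v)$ with $v\in H_{l-1}$ and $v>i$. By i), these lie in $P_j^+$ and $P_l^-$ respectively. As $V_j\le V_{l-1}$, Lemma 1 iii) shows that their number is at least
$$|\{u\in H_{l-1}:u<i\}|+|\{v\in H_{l-1}:v>i\}|=m .$$

A break is determined by $(i,j)$, and also by $(i,l)$. So no member of any $P_j^+$ or $P_j^-$ is charged twice, and
$$mB\le\sum_{j=1}^N\bigl(|P_j^+|+|P_j^-|\bigr). \tag{7}$$

*iii) For every $j$, we have $|P_j^+|+|P_j^-|\le m^2/3$.*

Colour each token $i$ by the number $\chi(i)\in\{0,1,2\}$ of indices $j'\in\{j-1,j\}$ with $i\in H_{j'}$.

Let $(u,v)\in P_j^+$. Then $u$ is better than $v$ for $V_j$. By Lemma 1 i), it is also better for $W_{k_j}$ and for $V_{j-1}$. Since $v\in A_j$, it follows that $u\in A_j$. Likewise $v\in H_{j-1}$ implies $u\in H_{j-1}$. As $H_j$ contains $u$ but not $v$, we obtain $\chi(u)>\chi(v)$.

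Let $(u,v)\in P_j^-$. Then $v$ is better than $u$ for $V_{j-1}$, and hence for $W_{k_j}$ and for $V_j$. So $v\in A_j$, and $u\in H_j$ implies $v\in H_j$. As $H_{j-1}$ contains $v$ but not $u$, we obtain $\chi(u)<\chi(v)$.

Thus $P_j^+$ and $P_j^-$ are disjoint, and each of their members is a pair of differently coloured tokens of $A_j$. If the colour classes of $A_j$ have sizes $m_0,m_1,m_2$, the number of such pairs is
$$m_0m_1+m_0m_2+m_1m_2\le\frac{(m_0+m_1+m_2)^2}{3}=\frac{m^2}{3}.$$

Substituting iii) in (7) gives $B\le mN/3$. □

**Theorem 5** *Suppose that $q=0$ and $f_t=f$ for all $t$.*

*i) $Z\le\frac32 Z_{LP}$.*

*ii) The constant 3/2 cannot be reduced, even if $h=0$, and whether or not overloads and backlogging are allowed.*

**Proof.** i) Put $\mu=2m/3$. With one variable $\theta_J$ for each run $J$, consider
$$\min\Bigl\{\sum_J\theta_J:\ \sum_{J\ni k}\theta_J\ge\mu\ \ \forall k,\quad 0\le\theta\le1\Bigr\}. \tag{8}$$
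The point $\theta=1$ is feasible. The columns of the covering matrix have consecutive ones, so the matrix is totally unimodular. Hence both (8) and its dual have integral optimal solutions.

Write $w(J)=\sum_{k\in J}w_k$. After eliminating the multipliers of the upper bounds, the dual is
$$\max_{w\ge0}\ \ \mu\sum_kw_k-\sum_J\max\{w(J)-1,\,0\}.$$
Let $w$ be integral and optimal. Let $N$ be the number of orders with $w_k>0$, and let $\nu$ be the number of runs with $w(J)>0$. Every order lies in $m$ runs, so
$$\sum_J\max\{w(J)-1,0\}=m\sum_kw_k-\nu .$$
By Lemma 4, the optimal value of (8) is therefore
$$\nu-\frac m3\sum_kw_k\ \le\ \nu-\frac{mN}{3}\ \le\ T .$$

So there is a set of at most $T$ runs such that every order lies in at least $\mu$ of them. Apply Lemma 3 to this set. Distinct runs containing $k$ belong to distinct tokens of $S_k$, and all costs are nonnegative. By (5), the $\mu$ plans together cost at most
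$$fT+\sum_kD^k\sum_{i\in S_k}a_k(t_i)\le mZ_{LP}.$$
The cheapest of them costs at most $(m/\mu)Z_{LP}=\frac32Z_{LP}$.

ii) For an integer $N\ge2$, take $n=2N+1$, $f=1$ and $h=0$. Let $p_t=0$ for even $t$, and $p_{2j+1}=N^j$ for $0\le j\le N$. There are $2N-1$ orders:

| order | window | size |
|---|---|---|
| $2j-1$, for $1\le j\le N$ | $[2j-1,\ 2j+1]$ | $N^{-j-1}$ |
| $2j$, for $1\le j<N$ | $[2j-1,\ 2j+2]$ | $N^{-j}$ |

The windows are distinct and non-inclusive. Take $g_t=c_t=N^{N+2}$, so that producing any order outside its window costs at least $N$.

Set $y_t=1/3$ for all $t$. Split order $2j-1$ equally among periods $2j-1,2j,2j+1$, and split order $2j$ equally among periods $2j-1,2j,2j+2$. Each order then costs at most $1/N$, so
$$Z_{LP}\le\frac{2N+1}{3}+2 .$$

We show that $Z\ge N$. Take an optimal plan in which every order uses its cheapest set-up period, choosing the earliest in case of a tie. By (6), the production periods of orders $1,\dots,2N-1$ are nondecreasing. We may assume that every order is produced within its window.

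For each $j<N$ there are two possibilities. Either order $2j+1$ is produced strictly later than order $2j-1$, which requires a further set-up. Or both are produced in period $2j+1$, the only period common to their windows. In that case order $2j$ is produced there too, at cost $N^{-j}N^j=1$. Counting the first set-up gives $Z\ge N$.

Hence $Z/Z_{LP}\ge 3N/(2N+7)$, which tends to $3/2$. Both estimates remain valid if overloads or backlogging are forbidden. □

## 4 More General Costs

The proof of Theorem 5 may use one token twice and another not at all, which is why it needs a constant set-up cost. For arbitrary set-up costs we obtain a factor 2 that falls only on the set-ups. A factor 2 on the whole objective can also be deduced from Lemma 1 ii) and [7].

**Theorem 6** *If $q=0$ and $y$ belongs to an optimal vertex of (1)–(4), then*
$$Z\le Z_{LP}+\sum_tf_ty_t\le2Z_{LP}.$$

**Proof.** Among the tokens better than $i$ for $W_k$, let $L_k(i)$ count those smaller than $i$ and $R_k(i)$ those larger than $i$. By Lemma 1 i), $L_k(i)$ is nonincreasing in $k$ and $R_k(i)$ is nondecreasing in $k$. So for $s=0,\dots,m-1$ the set
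$$I(i,s)=\{k:\ L_k(i)\le s,\ \ R_k(i)\le m-1-s\}$$
consists of consecutive orders, and $i\in S_k$ for each of them. List the batches $(i,I(i,s))$ for all pairs $(i,s)$ with $I(i,s)$ nonempty.

If exactly $j<m$ tokens are better than $i$ for $W_k$, then $k\in I(i,s)$ for exactly $m-j$ values of $s$. So every order is contained in exactly $\mu=m(m+1)/2$ entries.

Apply Lemma 3. Each token occurs in at most $m$ entries, so the average set-up cost of the $\mu$ plans is at most
$$\frac{m^2}{\mu}\sum_tf_ty_t\le2\sum_tf_ty_t .$$
The average unit cost of order $k$ is a weighted mean of the costs $a_k(t_i)$, $i\in S_k$, with weights proportional to $m,m-1,\dots,1$ from the best token to the worst. This is at most the unweighted mean, which by (5) is at most $\sum_ta_k(t)\xi_{kt}$. Adding the two estimates proves the theorem. □

For stock fixed costs we use a random threshold, a device familiar from prize-collecting problems [13].

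**Theorem 7** *Let $q\ge0$ be arbitrary. Put $\rho=3/2$ if the set-up cost is constant, and $\rho=2$ otherwise. Then*
$$Z\le\frac{Z_{LP}}{1-\exp(-1/\rho)} .$$
*The two factors are less than 2.06 and 2.55 respectively.*

**Proof.** Let $(\xi,y,\sigma)$ be optimal, and put $C=Z_{LP}-\sum_tq_t\sigma_t$. For $0<\gamma<1$, call period $t$ *closed* if $\sigma_t<\gamma$.

Set $\xi_{kt}$ to zero whenever $[t,e^k-1]$ contains a closed period. Constraint (3) for the last closed period before $e^k$ shows that less than $\gamma$ of order $k$ is removed. Rescale the remainder to satisfy (1), and replace $y_t$ by $\min\{1,y_t/(1-\gamma)\}$.

Now modify the instance by taking $q=0$, and $h_t=\Lambda$ in the closed periods. Our solution, with $\sigma=1$, is feasible for this instance and costs at most $C/(1-\gamma)$ for every $\Lambda$. Theorem 5 or 6 gives a plan of cost at most $\rho C/(1-\gamma)$. For large $\Lambda$ this plan holds no stock in closed periods. In the original instance we therefore have
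$$Z\le\frac{\rho\,C}{1-\gamma}+\sum_{t:\,\sigma_t\ge\gamma}q_t .$$
Put $\alpha=1-\exp(-1/\rho)$ and integrate over $0<\gamma<\alpha$. This gives $\alpha Z\le C+\sum_tq_t\sigma_t=Z_{LP}$. □

The three colours in Lemma 4 reflect the fact that a window has two ends. To see this, let the overload charge rise in $r-1$ steps, where $r\ge2$. A window becomes a vector $(b_1,\dots,b_r)$ with $b_1\le\dots\le b_r=e$, and each coordinate is nondecreasing in $k$. The overload term of $a_W(t)$ becomes
$$\sum_{s=1}^{r-1}\ \sum_{\tau=t}^{b_s-1}g^s_\tau,\qquad g^s_\tau\ge0 .$$
Plans, $Z$ and $Z_{LP}$ are defined as before.

**Theorem 8** *With $r-1$ overload levels, $q=0$ and a constant set-up cost, $Z\le(2-1/r)Z_{LP}$.*

**Proof.** Take $m$ to be a multiple of $2r-1$. Formula (6) now has one overload term for each level. So Lemmas 1 and 3 still hold, and moving a coordinate away from $t_i$ still preserves all tokens better than $i$.

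Choose orders $k_1<\dots<k_N$, and define $A_j$ and breaks as in Lemma 4. For $j<N$ and $1\le s<r$, let $V_j^s$ take its first $s$ coordinates from $W_{k_j}$ and the others from $W_{k_{j+1}}$. Then $W_{k_j}\le V_j^s\le W_{k_{j+1}}$. Call the $r-1$ sets $S(V_j^s)$ the *separators* of step $j$.

Let $(i,j,l)$ be a break, and choose $k$ with $k_j<k\le k_{j+1}$ and $i\notin S_k$. As in Lemma 2, the coordinates of $W_k$ satisfy $b_1<t_i<b_r$. Take $s$ with $b_s\le t_i<b_{s+1}$. Then $V_j^s$ is reached from $W_k$ by moving coordinates away from $t_i$. So some separator $H$ of step $j$ omits $i$.

Similarly some separator $G$ of step $l-1$ omits $i$, and if $l=j+1$ we take $G=H$. The window of $H$ is then at most that of $G$. By Lemma 1 iii),
$$|\{u\in H:u<i\}|+|\{u\in G:u>i\}|\ge m .$$

Form a graph on each $A_j$ as follows. For the break above, join $i$ to the smaller tokens of $H$ in the graph on $A_j$, and to the larger tokens of $G$ in the graph on $A_l$. By Lemma 1 i), these tokens are better than $i$ for $W_{k_j}$ and $W_{k_l}$ respectively. So they do belong to $A_j$ and $A_l$, and every edge is created just once, by its worse end. The graphs therefore have at least $mB$ edges in total.

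Consider a clique in the graph on $A_j$. Let $v$ be any member other than the best, and let $U$ be the set of members better than $v$. The members of $U$ smaller than $v$, if any, lie in one separator $H$ of step $j$ that omits $v$. Those larger than $v$, if any, lie in one separator $G$ of step $j-1$ that omits $v$.

One of these separators contains all of $U$. Otherwise there would be tokens $u<v<u'$ with $u\in H\setminus G$ and $u'\in G\setminus H$, contrary to Lemma 1 ii). Assign such a separator to $v$. Different members receive different separators, because the separator assigned to a worse member contains every better member. Only $2r-2$ separators are available, so the clique has at most $2r-1$ members.

By Turán's theorem, a graph with $m$ vertices and no clique larger than $\omega$ has at most $(1-1/\omega)m^2/2$ edges. Hence $B\le mN(r-1)/(2r-1)$. The proof of Theorem 5 i) now applies with $\mu=mr/(2r-1)$, and gives the ratio $m/\mu=2-1/r$. □

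## 5 Covering and Cost Sharing

In priority line cover [4], each edge $k$ of a path has an integer priority $\pi_k$, and each of a given set of subpaths, or *segments*, $t$ has an integer priority $\kappa_t$. Segment $t$ covers edge $k$ if it contains $k$ and $\kappa_t\ge\pi_k$. One seeks a cheapest set of segments covering all edges. The linear relaxation puts nonnegative weights on the segments so that each edge is covered by weight at least 1.

**Corollary 9** *For priority line cover with unit costs and non-inclusive segments, the integrality gap is exactly 3/2.*

**Proof.** Number the segments so that both their ends are nondecreasing. The segments containing edge $k$ then form an interval $W_k$, and these intervals are non-inclusive. View segments as periods and edges as orders. Forbid overloads and backlogging, and take
$$f=1,\qquad h=q=0,\qquad p_t=\Lambda^{-2\kappa_t},\qquad D^k=\Lambda^{2\pi_k-1},$$
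where $\Lambda>1$. Producing $k$ in a period $t\in W_k$ costs at most $1/\Lambda$ if $t$ covers $k$, and at least $\Lambda$ otherwise.

A fractional cover of value $F$ gives $Z_{LP}\le F+K/\Lambda$. By Theorem 5, some plan costs at most $\frac32(F+K/\Lambda)$. For large $\Lambda$ its set-up periods form a cover. Letting $\Lambda\to\infty$ proves the upper bound.

For the lower bound, use the windows of Theorem 5 ii), and let segment $t$ consist of the orders whose windows contain $t$. Take
$$\kappa_{2j}=N,\qquad \kappa_{2j+1}=N-j,\qquad \pi_{2j-1}=N-j,\qquad \pi_{2j}=N-j+1 .$$
Each order is covered by exactly the three periods over which it was split, so there is a fractional cover of value $(2N+1)/3$. A cover with $M$ segments gives a plan of cost at most $M+2$ in the instance of Theorem 5 ii), so $M\ge N-2$. □

Finally, suppose that $q=0$ and that the orders belong to different customers. Let $Z(Q)$ be the cost of an optimal plan for a subset $Q$ of the orders. Call charges $\beta_1,\dots,\beta_K$ *stable* if $\sum_{k\in Q}\beta_k\le Z(Q)$ for every $Q$, so that no group gains by producing separately. For any uncapacitated facility location problem with nonnegative costs, the largest total of stable charges equals the value of the linear relaxation [6, 8]. Theorems 5 and 6 therefore give the following.

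**Corollary 10** *Let $q=0$. With a constant set-up cost, stable charges can always recover two thirds of the optimal cost, and no larger fraction can be guaranteed. With time-varying set-up costs they can always recover one half.*

We do not know whether the bound 3/2 extends to time-varying set-up costs, to stock fixed costs, or to several overload levels. In each of these cases our only lower bound is that of Theorem 5.
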